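# Minimax Question Formats for Estimating Aggregate Human Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study questionnaires that estimate, for each of $n$ alternatives, the share of a population that likes it best, while showing each of $T$ respondents only some of the alternatives. We determine which question format is most efficient for an arbitrary population of rankings, allowing all dynamic designs. First, for every $n$, every $T$ and every dependence of the response probability on menu size, we give a formula for the minimax squared error that is tight up to one logarithmic factor. An explicit static ranking questionnaire attains it. Second, we find the exact price of simpler formats. Let menus contain at most $k=pn$ alternatives, with $n/k\ll\log T\ll k$. Asking for one choice gives an error that decays in $T$ with exponent $\frac2\pi\arcsin\frac{p}{2-p}$, whereas asking for a ranking gives the exponent $\min\{1,\frac p{1-p}\}$. Asking for the best and worst $m$ alternatives gives the first exponent if $m\ll\log T$ and the second if $m\gg\log T$. Finally, we show that under the Luce model these differences disappear: all formats have minimax error of order $\min\{1,n/(kT)\}$.

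## 1 Introduction

Firms and public bodies often need to know what share of people would pick each option from a long list. Long lists discourage respondents, so a survey usually displays only part of the list. The designer must then decide how many options to display and what to ask about them.

Fukuda and Inoue [1] raise this issue explicitly. They list several formats, including choosing one alternative from a subset, choosing a group, and choosing two of three. They leave open which format estimates the aggregate shares most efficiently. They then fix the first format, assume that aggregate choices follow the Luce model, select menus by an information gain weighted by the response probability, and derive a van Trees lower bound on the error.

This paper answers the format question, with and without the Luce assumption. A simple example shows why that assumption matters. Suppose that half of the population ranks one product first, the other half ranks it last, and the remaining products are ordered at random. Every pairwise comparison is then a tie, so a Luce model fitted to pairs reports the share $1/n$. The true share is $1/2$.

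Under the Luce model, estimation from subsets is well developed [2,3,4]. For general populations, existing results mainly concern exact choice probabilities. Bentert and Skowron [5] and Halpern, Hossain and Tucker-Foltz [6] identify the scoring rules that can be computed from rankings of $k$-subsets; first-choice shares are not among them if $k<n$. Chierichetti et al. [7] show that menus of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choices with small constant error. Ouaguenouni et al. [8] compare the cost of choice and ranking protocols for estimating choice probabilities on sets small enough to be displayed. These works do not determine the error attainable for the full list from $T$ respondents, or its dependence on the format.

We prove three results.

1. **The best format (Theorem 1).** An explicit quantity $V$ determines the minimax risk over all formats, dynamic designs and estimators, up to a factor $O(\log(e/V))$. This holds for all $n$, $T$ and response probabilities.
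2. **The price of simpler formats (Theorem 2).** With half of the alternatives displayed, rankings give error $T^{-1+o(1)}$, while single choices give only $T^{-0.216\ldots+o(1)}$. With a vanishing fraction displayed, a single-choice menu must be $\pi$ times as long as a ranked menu to reach the same exponent. The transition occurs when about $\log T$ positions are reported.
3. **The Luce model (Theorem 3).** In the model of [1], one choice is as good as a full ranking, up to a constant factor.

The closest work in method concerns lossy population recovery, by Moitra and Saks [9], Polyanskiy, Suresh and Wu [10], and De, O'Donnell and Servedio [11]. From it we take the use of generating functions and the pairing of linear estimators with two-point lower bounds. The exponent $\min\{1,p/(1-p)\}$ is the one found in [10,11] for independent erasures of bits. Here the designer chooses the menus dynamically, their size is limited, and the answer may hide most of the ranking. The arcsine exponent is a harmonic measure, as in the theory of stable analytic continuation [12], and our single-choice estimator is a formula of Carleman type [13]. Related trade-offs between polynomial degree and coefficient size, without sharp constants in the exponent, appear in [14].

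Throughout, $|\cdot|$ is the Euclidean norm and $n\ge2$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 2 System Overview

We use the three components of [1]: respondents $H$, a question designer $K$ and an estimator $E$.

At time $t=1,\dots,T$, the designer selects a menu $q_t\subseteq\{1,\dots,n\}$ and a format. It may use all earlier observations and its own randomness. A new respondent then gives an answer $a_t$ or declines. After time $T$, the estimator outputs $\hat\theta$. A design is *static* if it ignores earlier observations.

The size of a question is the number of alternatives that it displays. Thus a question about groups displays every member of those groups.

## 3 Respondent Preference Estimator $E$

### 3.1 Respondents $H$

**Assumption 1.** The rankings of the respondents are independent draws from an unknown distribution $P$. A menu of size $s$ is answered with a known probability $\rho_s\in[0,1]$, independently of the ranking. The answer is a function of the respondent's ordering of the menu.

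Let $r_i\in\{0,\dots,n-1\}$ be the position of alternative $i$, that is, the number of alternatives ranked above it. The *preference* to be estimated is
$$\theta_i=P(r_i=0),\qquad i=1,\dots,n.$$

A format has *depth $m$* if the answer is determined by the $m$ best and the $m$ worst alternatives of the menu, in order. Choosing one alternative, choosing the group containing one's favorite, and naming the best and the worst all have depth $1$. Every format has depth $n$.

Suppose that $i$ has position $r$ and is displayed with $s-1$ uniformly chosen others. Its position within the menu is $j$ with probability
$$\Gamma_s(r,j)=\binom rj\binom{n-1-r}{s-1-j}\Big/\binom{n-1}{s-1}.$$

### 3.2 Estimation by Average Scores

For general populations, we convert each answer into a score vector $Z_t\in\mathbb R^n$ and output $\hat\theta=T^{-1}\sum_tZ_t$. Scores may be negative. Projecting $\hat\theta$ onto the simplex can only reduce its error. Let $\delta_0$ be the indicator of position $0$.

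**Lemma 1.** *Let the $Z_t$ be i.i.d., and suppose that $\mathbb E[Z_{t,i}\mid\text{ranking}]=u(r_i)$ for all $i$. Then, for every $P$,*
$$\mathbb E|\hat\theta-\theta|^2\le\sum_{r=0}^{n-1}\bigl(\delta_0(r)-u(r)\bigr)^2+\frac{\mathbb E|Z_1|^2}{T}.\tag{1}$$
*If, in each round, $Z_t$ is replaced by zero on a fixed event of that round having probability at most $1/T$, the error is at most three times this bound.*

*Proof.* The matrix $M_{ir}=P(r_i=r)$ is doubly stochastic, so its operator norm is at most one. The bias is $M(u-\delta_0)$, which gives (1). The replacement changes the mean by at most $(\mathbb E|Z_1|^2/T)^{1/2}$, by Cauchy–Schwarz, and does not increase the second moment. ∎

If $u$ is defined for all $r\ge0$, we call $\Delta(z)=1-\sum_{r\ge0}u(r)z^r$ the *bias function*. By Parseval's identity, the first term of (1) is at most $\sup_{|z|<1}|\Delta(z)|^2$.

## 4 Question Designer $K$

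### 4.1 Question Design Based on Minimax Risk

**Problem 1.** Determine
$$R_m=\inf_{K,E}\ \sup_P\ \mathbb E|\hat\theta-\theta|^2,$$
where $K$ ranges over dynamic designs with formats of depth $m$, and $E$ ranges over all estimators.

In particular, $R_n$ is the risk of the best possible questionnaire. We speak of a *size limit $k$* when $\rho_s=1$ for $s\le k$ and $\rho_s=0$ for $s>k$.

For $1\le s\le n$ and $0\le d<n$, define
$$A_d(s)=\prod_{l=1}^d\frac{s-l}{s+l},\qquad \pi^s_d=\frac{2d+1}{s}A_d(s),\qquad \lambda_{s,d}=\frac{sA_d(s)}{nA_d(n)}.$$
These quantities vanish for $d\ge s$. The number $\lambda_{s,d}\in[0,1]$ is nondecreasing in $s$ and nonincreasing in $d$, and
$$\pi_d^n\lambda_{s,d}=(s/n)^2\pi_d^s.\tag{2}$$
For a probability distribution $\xi$ on menu sizes, put $J_d(\xi)=\sum_s\xi_s\rho_s\lambda_{s,d}$. Our design criterion is
$$V=\min_\xi\ \sum_{d=0}^{n-1}\frac{\pi^n_d}{1+TJ_d(\xi)}.\tag{3}$$
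This is a convex program in $n$ variables, with no search over subsets. Under a size limit $k$, the point mass at $k$ is a minimizer.

### 4.2 Solution Algorithms

The first algorithm uses the Hahn polynomials
$$Q^s_d(j)=\sum_{l=0}^d(-1)^l\binom dl\binom{d+l}l\binom jl\Big/\binom{s-1}l,\qquad 0\le d<s.$$

**Algorithm 1 (ranking).** Take a minimizer $\xi$ of (3) and set $h_d=1/(1+TJ_d(\xi))$. For each respondent:

1. Draw $s\sim\xi$ and a uniformly random menu of size $s$.
2. Ask for a ranking of the menu.
3. If there is an answer, give the alternative in position $j$ the score
$$w_s(j)=\frac{Ts}{n}\sum_{d<s}h_d\,\pi^s_d\,Q^s_d(j).$$

All other scores are zero. Output the average score vector.

For the second algorithm, let $0<\tau<1$ and define
$$\beta=\arcsin\frac{\tau}{2-\tau},\qquad \omega(\tau)=\frac{2\beta}\pi,\qquad Y(x)=\frac{\tau(2-x)}{(2-\tau)x}.\tag{4}$$
We also set $\omega(1)=1$.

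**Algorithm 2 (single choice).** Set $\kappa=(\log T)/\pi$. For each respondent:

1. Draw $x\in(0,\tau)$ with density $1/(\pi\sqrt{x(\tau-x)})$.
2. Display each alternative independently with probability $x$, and ask for the favorite.
3. Give the chosen alternative, if any, the score
$$w(x)=\frac{\sqrt{1-\tau}}{1-x}\cdot\frac{\cosh(\kappa\pi)}{\cosh(\kappa(\pi/2+\beta))}\,\cos\bigl(\kappa\operatorname{arccosh}Y(x)\bigr).$$

All other scores are zero, and menus above the size limit are skipped. Output the average score vector.

## 5 Theoretical Analysis

### 5.1 Minimax Risk over All Formats

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge2$, $T\ge1$ and $\rho_1,\dots,\rho_n$,*
$$\frac{cV}{\log(e/V)}\le R_n\le V.$$
*The static Algorithm 1 has risk at most $V$.*

The proof uses three lemmas, which are proved in the appendices. For a sequence $g$ on $\{0,\dots,n-1\}$, write
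$$g_s(j)=\sum_rg(r)\Gamma_s(r,j).$$
Also put $\Pi^s_D=\sum_{d\ge D}\pi^s_d$.

**Lemma 2.**

*(i) The functions $\sqrt{\pi_d^s}\,Q_d^s$, $d<s$, form an orthonormal basis on $\{0,\dots,s-1\}$, and $Q^s_d(0)=1$. On this set,*
$$-jQ^s_d=c_d^+(Q^s_{d+1}-Q^s_d)+c_d^-(Q^s_{d-1}-Q^s_d),$$
*where $c_d^+=\frac{(d+1)(s-1-d)}{4d+2}$ and $c_d^-=\frac{d(s+d)}{4d+2}$.*

*(ii) For $d<s$, we have $\sum_j\Gamma_s(r,j)Q_d^s(j)=Q^n_d(r)$. Hence $g=\sum_db_d\pi_d^nQ_d^n$ implies $g_s=\sum_{d<s}b_d\pi_d^sQ_d^s$.*

*(iii) We have $\Pi^s_0=1$, and $\Pi^s_{d+1}/\Pi^s_d=(s-d-1)/(s+d)$ for $d<s$. For $D\le D'$,*
$$\Pi^s_{D'}\le e^{-(D'^2-D^2)/(2s)}\,\Pi^s_D,\qquad \Pi^n_{D'}\ge e^{-(D'^2-D^2)/(n-D')}\,\Pi^n_D,$$
*where the second inequality requires $D'<n$.*

For the lower bounds we need a reference distribution on positions. Given $L\ge1$, let $\nu$ be the law of a $\mathrm{Binomial}(n-1,X)$ variable, where $X\in[0,1]$ has density proportional to $(1+nx/L)^{-2}$.

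For depth $m$, partition $\{0,\dots,s-1\}$ by merging the positions $m,\dots,s-m-1$, if there are any, into one cell. All other cells are singletons. Define
$$I_s=\sum_{\text{cells }G}\frac{g_s(G)^2}{\nu_s(G)},\qquad \bar I_s=\sum_j\frac{g_s(j)^2}{\nu_s(j)}.$$

**Lemma 3.** *We have $I_s\le\bar I_s\le\bar I_{s'}$ for $s\le s'$, and $\|g\|_1^2\le\bar I_n$. Moreover,*
$$\nu_s(j)\ge\frac{sL}{n(j+1+L)^2}.\tag{5}$$
*Suppose that $g$ is real, $\sum_rg(r)=0$, and $\alpha>0$ satisfies $\alpha\|g\|_1\le\frac12$ and $16T\alpha^2\max_s\rho_sI_s\le1$. Then $R_m\ge\alpha^2g(0)^2/2$.*

**Lemma 4.** *Let $h_d$ be as in Algorithm 1, let $L=\log(e/V)$, and put $S_s=\sum_d\pi_d^n\lambda_{s,d}h_d^2$. There is a real sequence $g$ with*
$$\sum_rg(r)=0,\qquad g(0)\ge cV,\qquad \bar I_s\le CL\,S_s\quad(1\le s\le n).$$

#### Proof of Theorem 1

Write $J_d=J_d(\xi)$ for the minimizer. By Lemma 2(ii) and (2), the mean score in Algorithm 1 is
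$$u(r)=\sum_s\xi_s\rho_s\frac sn\sum_j\Gamma_s(r,j)w_s(j)=\sum_dTJ_dh_d\,\pi^n_dQ_d^n(r).$$
By Lemma 2(i), $\delta_0=\sum_d\pi_d^nQ_d^n$. Since $1-TJ_dh_d=h_d$, the first term of (1) equals $\sum_d\pi_d^nh_d^2$. The second equals
$$\frac1T\sum_s\xi_s\rho_s|w_s|^2=T\sum_d\pi_d^nJ_dh_d^2.$$
Their sum is $\sum_d\pi_d^nh_d=V$. This proves the upper bound.

For the lower bound, the derivative of the objective in (3) with respect to $\xi_s$ is $-T\rho_sS_s$. Optimality of $\xi$ therefore gives, for every $s$,
$$\rho_sS_s\le\sum_{s'}\xi_{s'}\rho_{s'}S_{s'}=\sum_d\pi_d^nJ_dh_d^2\le\frac VT.$$
Also $S_n\le V$. The sequence of Lemma 4 thus satisfies $\|g\|_1^2\le CLV$ and $\rho_s\bar I_s\le CLV/T$. Lemma 3 applies with $\alpha^2=c'/(LV)$ for a small absolute constant $c'$, and gives $R_n\ge cV/L$. ∎

### 5.2 Exact Exponents of Shallow and Deep Formats

**Theorem 2.** *Impose a size limit $k\le n$ and put $p=k/n$. Consider any sequence of parameters $(n,k,m,T)$ along which*
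$$n/k=o(\log T),\qquad \log T=o(k).\tag{6}$$

*(a) If $1\le m=o(\log T)$, then*
$$R_m=T^{-(1+o(1))\,\omega(p)},\qquad \omega(p)=\frac2\pi\arcsin\frac p{2-p}.$$

*(b) If $m/\log T\to\infty$, then*
$$R_m=T^{-(1+o(1))\min\{1,\;p/(1-p)\}}.$$

*Static designs attain both exponents. They ask only for the favorite in (a), and only for the best $m$ alternatives in (b).*

The ratio $p$ may vary along the sequence and may tend to zero. The next two lemmas give finite-sample upper bounds. The third supplies populations that shallow questions cannot distinguish.

**Lemma 5.** *If $\Pr(\mathrm{Binomial}(n,\tau)>k)\le1/T$, Algorithm 2 has risk at most $15\,T^{-\omega(\tau)}/(1-\tau)$.*

**Lemma 6.** *Let $0<\tau\le\frac12$ and $0<\eta<\frac12$. If $\Pr(\mathrm{Binomial}(n,\tau)>k)\le1/T$ and $m\ge(\log T)/(2\eta)$, a static design asking for the best $m$ alternatives has risk at most*
$$C\eta^{-4}\,T^{-(1-2\eta)\tau/(1-\tau)}.$$

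**Lemma 7.** *Fix $0<\eta\le10^{-3}$. Assume (6), $m=o(\log T)$ and $p\le1-2\eta$, and take $L=1$. There are real sequences $g$ with zero sum such that*
$$\|g\|_1=O(p\log T),\qquad \max_{s\le k}I_s\le T^{-1-\eta+o(1)},\qquad g(0)^2\ge T^{-\frac{(1+\eta)\pi}{\pi-24\sqrt\eta}\,\omega((1+\eta)p)}.$$

#### Proof of Theorem 2

In each step we fix $\eta$, pass to the limit along the sequence, and then let $\eta\to0$. This is uniform in $p$ because $\omega(p)/p$ and $\min\{1,p/(1-p)\}/p$ extend to positive continuous functions on $[0,1]$. Since $p\log T\to\infty$, constant factors and powers of $p\log T$ do not affect the exponents.

*Upper bounds.* If $\tau\le(1-\eta)p$, Chernoff's inequality and (6) give, eventually,
$$\Pr(\mathrm{Binomial}(n,\tau)>k)\le e^{-\eta^2k/2}\le1/T.$$
For (a), apply Lemma 5 with $\tau=(1-\eta)p$. For (b), apply Lemma 6 with $\tau=(1-\eta)\min\{p,\frac12\}$.

*Lower bound in (b).* We use $R_m\ge R_n$ and Theorem 1. Since $J_d\le1$, we have $V\ge1/(1+T)$, and so
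$$R_m\ge T^{-1-o(1)}.\tag{7}$$
This settles $p\ge\frac12$.

Let $p<\frac12$. The identity $\log\frac{s-l}{s+l}=-2\operatorname{artanh}(l/s)$ and the bound $\operatorname{artanh}'\ge1$ give
$$J_d\le\lambda_{k,d}\le e^{-d^2(1-p)/k}.$$
Take $D=\lceil\sqrt{k\log T/(1-p)}\,\rceil=o(k)$. Then $TJ_d\le1$ for $d\ge D$, and Lemma 2(iii) yields
$$V\ge\tfrac12\Pi^n_D\ge\tfrac12e^{-D^2/(n-D)}=T^{-(1+o(1))p/(1-p)}.\tag{8}$$

*Lower bound in (a).* For $p>1-2\eta$, use (7) and the fact that $\omega(1-2\eta)\to1$ as $\eta\to0$. Otherwise, take $g$ from Lemma 7 and put $\alpha=1/(2\max\{1,\|g\|_1\})$. The conditions of Lemma 3 eventually hold, so
$$R_m\ge c\,g(0)^2/(p\log T)^2.$$
The bound on $g(0)$ in Lemma 7 completes the proof. ∎

**Remark 1.** On either side of the range (6), the choice of format has little effect.

If $\log T=O(n/k)$, the inequalities leading to (7) and (8) keep $R_n$ bounded away from zero. No format is then consistent.

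If $k<n$ and $T\ge k^4144^k$, single choices already achieve $R_1\le2\Pi_k^n\le2V$. To see this, take $u=\sum_{d<k}\pi_d^nQ_d^n$, whose bias term in (1) is $\Pi_k^n$. Use the symmetry $Q^n_d(r)=(-1)^dQ_d^n(n-1-r)$ and the bound $\sum_l\binom dl\binom{d+l}l\le6^d$. They give $u(r)=\sum_{s\le k}v_s\frac sn\Gamma_s(r,0)$ with $\|v\|_1\le k^26^k$. Draw the size $s$ with probability $|v_s|/\|v\|_1$, and give the winner the score $\operatorname{sign}(v_s)\|v\|_1$. The variance term is then at most $4^{-k}\le\binom{2k}k^{-1}\le\Pi_k^n$.

### 5.3 Comparison with the Luce Model

In [1], alternative $i$ is chosen from $q$ with probability $\theta_i/\theta(q)$, where $\theta(q)=\sum_{j\in q}\theta_j$ and all $\theta_i>0$. Repeating this choice without replacement gives the Plackett–Luce distribution on rankings. Let $R_m^{\rm Luce}$ be the minimax risk over these populations.

**Theorem 3.** *Under a size limit $2\le k\le n$, put $\varepsilon=(k-1)/(n-1)$. For all $m,T\ge1$,*
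$$c\min\{1,(\varepsilon T)^{-1}\}\le R^{\rm Luce}_m\le\min\{1,4(\varepsilon T)^{-1}\}.$$

#### Proof of Theorem 3

Display the previous winner together with $k-1$ uniformly chosen others, and ask for one choice. Start from an arbitrary alternative, and output the empirical distribution of the winners. Using choices as the steps of a Markov chain is an idea of Sanborn and Griffiths [15].

For $i\ne j$, the transition probability of this chain is $\varepsilon\,\mathbb E[\theta_j/\theta(q)]$, where $q$ is a uniform $k$-set containing $i$ and $j$. The chain is therefore reversible with respect to $\theta$. Every transition probability from $i$ to $j$, including $j=i$, is at least $\varepsilon\theta_j$. Hence, from any state, the $l$-step law is within $2(1-\varepsilon)^l$ of $\theta$ in $\ell_1$. With $\mathbf e_i$ the unit vectors, it follows that
$$\mathbb E\langle\mathbf e_{a_t}-\theta,\ \mathbf e_{a_{t+l}}-\theta\rangle\le2(1-\varepsilon)^l.$$
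Summing over pairs of times gives risk at most $4/(\varepsilon T)$. The zero estimator has risk at most $1$.

For the lower bound, give every alternative except the first the weight $1/(n-1)$. Give the first the weight $1$ or $1+\delta$, where $\delta^2=\min\{1,1/(4\varepsilon T)\}$, and normalize. The two values of $\theta_1$ differ by at least $\delta/6$.

Generate the ranking of a menu one position at a time. Only steps at which alternative 1 is available contribute to the Kullback–Leibler divergence. At such a step, the other available alternatives have total unnormalized weight $b\le\varepsilon$. Bounding the divergence by $\chi^2$ gives a contribution of at most $b\delta^2$. Alternative 1 is placed with probability at least $\frac12$, so the expected number of these steps is at most two.

The divergence between the two full histories is therefore at most $2T\varepsilon\delta^2\le\frac12$. The two-point bound (9) in Appendix B finishes the proof. ∎

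## 6 Numerical Examples

We evaluate the formulas above in three settings. Table 1 lists the exponents of Theorem 2.

**Table 1. Exponent of $1/T$ in the minimax squared error.**

| Displayed fraction $p$ | $p\to0$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|
| Single choice or best–worst | $p/\pi$ | 0.034 | 0.091 | 0.216 | 0.410 | 0.610 |
| Ranking | $p$ | 0.111 | 0.333 | 1 | 1 | 1 |

In the range (6) with $p\to0$, the accuracy obtained from $T$ rankings requires $T^{\pi+o(1)}$ single choices.

Table 2 evaluates the guarantee of Algorithm 1 at the problem size simulated in [1].

**Table 2. Values of $V$ for $n=7$.**

| Size limit $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $T=100$ | 0.279 | 0.107 | 0.036 | 0.015 | 0.010 |
| $T\to\infty$ | 0.238 | 0.071 | 0.013 | 0.001 | 0 |

Theorem 1 also determines the best menu length when each additional alternative loses a fixed fraction of respondents. Let $\rho_s=(1-x^2)^s$ for a fixed $x\in(0,1)$, and let $\sqrt n\ll\log T\ll n$. For $d<s$, Stirling's formula gives
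$$\log A_d(s)=-(s+d)\log(1+d/s)-(s-d)\log(1-d/s)+O(\log n).$$
For $d=O(\log T)$, maximizing over $s$ gives $s\approx d/x$ and
$$\max_s\rho_s\lambda_{s,d}=e^{-2d\operatorname{artanh}x}\,T^{o(1)}.$$
We have $V\le\Pi_D^n+1/(TJ_D(\xi))$ for every $D$ and $\xi$, and $V\ge\Pi_D^n/2$ once $T\max_s\rho_s\lambda_{s,D}\le1$. Also, $\log(1/\Pi_D^n)\sim D^2/n$ for $D=o(n)$. Hence
$$\log\frac1{R_n}\sim\frac{(\log T)^2}{4n\,(\operatorname{artanh}x)^2}.$$
This exponent is attained by ranked menus of size $s\sim\log T/(2x\operatorname{artanh}x)$.

## 7 Conclusion

For an arbitrary population, ranking a random menu is minimax optimal up to one logarithmic factor. The menu size and the scores come from a small convex program. In the range (6), formats that report only a few positions have a strictly worse exponent unless nearly all alternatives are displayed, and dynamic design cannot recover the loss. Under the Luce model, one choice suffices.

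Three finer questions remain open: whether the logarithm in Theorem 1 is necessary, the exact exponent when $m$ is proportional to $\log T$, and the exact single-choice exponent when $k$ is proportional to $\log T$.

## Appendix A: Proof of Lemma 2

Part (i) is the orthogonality relation and the three-term recurrence of the Hahn polynomials $Q_d(j;0,0,s-1)$ [16, Section 9.5].

For (ii), the hypergeometric factorial moments give
$$\sum_j\Gamma_s(r,j)\binom jl\Big/\binom{s-1}l=\binom rl\Big/\binom{n-1}l,\qquad l<s.$$
This proves the first claim. It follows that $\langle g_s,Q_d^s\rangle=\langle g,Q_d^n\rangle=b_d$, which proves the second.

For (iii), we have $(2d+1)A_d(s)=(s+d)A_d(s)-(s+d+1)A_{d+1}(s)$. Telescoping gives $\Pi_d^s=(s+d)A_d(s)/s$, and hence the stated ratio. This ratio is at most $\exp(-\frac{2d+1}{2s})$. For $d<s-1$ it is at least $\exp(-\frac{2d+1}{s-d-1})$. Multiplying over $D\le d<D'$ gives the two inequalities. ∎

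## Appendix B: Proof of Lemma 3

By Cauchy–Schwarz, $\sum g^2/\nu$ does not increase when the same Markov kernel is applied to $g$ and $\nu$. Merging cells and removing random alternatives are such kernels. This gives $I_s\le\bar I_s\le\bar I_{s'}$. Cauchy–Schwarz also gives $\|g\|_1^2\le\bar I_n$.

The distribution $\nu_s$ is the law of $\mathrm{Binomial}(s-1,X)$. The density of $X$ is at least
$$\psi(x)=(n/L)(1+nx/L)^{-2},$$
which is convex and decreasing. Let $X'\sim\mathrm{Beta}(j+1,s-j)$. Jensen's inequality gives
$$\nu_s(j)\ge\frac1s\,\mathbb E\psi(X')\ge\frac1s\,\psi\Bigl(\frac{j+1}s\Bigr)=\frac{nLs}{(Ls+n(j+1))^2},$$
and (5) follows.

Next define the probability distributions
$$\mu^\pm=(1-\alpha\|g\|_1)\nu+\alpha|g|\pm\alpha g\ \ge\ \nu/2,$$
where $|g|$ is taken entrywise. Under $P^\pm$, let alternative 1 have position distributed as $\mu^\pm$, and order the other alternatives uniformly and independently of it. The two values of $\theta_1$ differ by $2\alpha|g(0)|$.

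A menu without alternative 1 has the same answer distribution under both populations. In any menu of size $s$ containing it, its position has law $\mu_s^\pm$. Given the cell of that position, a depth-$m$ answer again has the same law under both populations. The Kullback–Leibler divergence for one question is therefore at most
$$\rho_s\sum_G\frac{(2\alpha g_s(G))^2}{\nu_s(G)/2}=8\alpha^2\rho_sI_s.$$
By the chain rule, the divergence between the full histories is at most $\frac12$ for every dynamic design. By Pinsker's inequality, their total variation distance is at most $\frac12$. Le Cam's two-point argument [17] now gives
$$\max_\pm\mathbb E^\pm(\hat\theta_1-\theta_1^\pm)^2\ge\frac{(\theta_1^+-\theta_1^-)^2}{4}\,(1-\mathrm{TV})\ge\frac{(\theta_1^+-\theta_1^-)^2}8.\tag{9}$$
The right-hand side equals $\alpha^2g(0)^2/2$. ∎

## Appendix C: Proof of Lemma 4

We take $g=\sum_db_d\pi_d^nQ_d^n$ with $b_0=0$. Then $g$ has zero sum and $g(0)=\sum_d\pi_d^nb_d$. By (5) and (2),
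$$\bar I_s\le\frac n{sL}\sum_j(j+1+L)^2g_s(j)^2,\qquad \sum_d\pi_d^sh_d^2=(n/s)^2S_s.\tag{10}$$
The sequence $h_d$ is nondecreasing and at most one. Set $D=0$ if $n<400$. Otherwise set $D=\min\{\lfloor n/4\rfloor,\lceil\sqrt{2nL}\,\rceil\}$.

**Case 1: $\sum_{d>D}\pi_d^nh_d\ge V/2$.** This case includes all $n<400$, because $\pi_0^nh_0\le V/n\le V/2$.

If $n\ge400$, Lemma 2(iii) gives $V/2\le e^{-(D+1)^2/(2n)}$. Thus $(D+1)^2<2nL$, which forces $D=\lfloor n/4\rfloor$ and $n<32L$. So $n\le CL$ in either event.

Take $b_d=h_d\mathbf 1\{d>D\}$, so that $g(0)\ge V/2$. We have $g_s=0$ unless $s>D+1$, in which case $n/s\le C$. Now (10) and Lemma 2 give $\bar I_s\le CLS_s$.

**Case 2: $n\ge400$ and $\sum_{d\le D}\pi_d^nh_d\ge V/2$.** We shift and smooth $h$ in the variable $d^2/n$. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$. With $h_{-1}=0$, define
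$$b(y)=\sum_{l=0}^D(h_l-h_{l-1})\,\chi\Bigl(\frac{y^2-l^2}n\Bigr),\qquad b_d=b(d),$$
$$\tilde h_d=\sum_{l=0}^D(h_l-h_{l-1})\,\mathbf 1\{d^2\ge l^2+n\}.$$

For $l\le D$, the integer $l'=\lceil\sqrt{l^2+4n}\,\rceil$ satisfies $l'\le n/2$ and $l'^2-l^2\le5n$. Lemma 2(iii) gives $\Pi^n_{l'}\ge e^{-10}\Pi^n_l$. Consequently,
$$g(0)\ge e^{-10}\sum_d\pi_d^n\min\{h_d,h_D\}\ge e^{-10}V/2.$$

If $0\le d<n$ and $|y-d|\le1$, then $y^2\le d^2+2n$. Only the terms counted in $\tilde h_d$ therefore contribute to $b$ and its derivatives at $y$. Moreover, these derivatives vanish unless $y^2\le D^2+4n\le CnL$. It follows that $0\le b_d\le\tilde h_d$ and
$$|b_{d+1}-b_d|\le C\tilde h_d\,\frac{d+1}n\,\mathbf 1\{d^2\le CnL\},\qquad |b_{d+1}-2b_d+b_{d-1}|\le C\tilde h_d\,\frac Ln.$$

The recurrence in Lemma 2 gives
$$-\langle jg_s,Q_d^s\rangle=c_d^-(b_{d+1}-2b_d+b_{d-1})+(c_d^+-c_d^-)(b_{d+1}-b_d).$$
Here $c_d^-\le n/2$ and
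$$|c_d^+-c_d^-|=\frac{|s-d^2-(d+1)^2|}{4d+2}\le\frac n{d+1}+d+1.$$
Hence $|\langle jg_s,Q_d^s\rangle|\le CL\tilde h_d$. By Parseval's identity,
$$\sum_j(j+1+L)^2g_s(j)^2\le CL^2\sum_d\pi_d^s\tilde h_d^2.$$

Finally, $\tilde h_d^2=\sum_{l\le D}(h_l^2-h_{l-1}^2)\mathbf 1\{d^2\ge l^2+n\}$. Lemma 2(iii) therefore gives
$$\sum_d\pi_d^s\tilde h_d^2\le e^{-n/(2s)}\sum_{l\le D}(h_l^2-h_{l-1}^2)\Pi_l^s\le e^{-n/(2s)}\sum_d\pi_d^sh_d^2.$$
Together with (10), this yields $\bar I_s\le CL\,(n/s)^3e^{-n/(2s)}S_s\le CLS_s$. ∎

## Appendix D: Proof of Lemma 5

Define
$$F(v)=\cosh(\kappa\arccos v),\qquad v(z)=Y(1-z)=\sin\beta\cdot\frac{1+z}{1-z}.\tag{11}$$
Since $\cosh$ is even, $F$ is analytic on $\mathbb C\setminus(-\infty,-1]$. It satisfies $|F(v)|\le\cosh(\kappa\operatorname{Re}\arccos v)$. The real part of $\arccos v$ lies in $[0,\pi]$, and it is at most $\pi/2$ when $\operatorname{Re}v\ge0$. The map $v(z)$ sends the unit disc onto the right half-plane, and sends $\infty$ to $-\sin\beta$.

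Consider
$$\Delta(z)=\Bigl(\frac{1-\sin\beta}{1+v(z)}\Bigr)^{1/2}\frac{F(v(z))}{\cosh(\kappa(\pi/2+\beta))}.$$
Then $\Delta(\infty)=1$, and on the unit disc $|\Delta|^2\le4e^{-2\kappa\beta}=4T^{-\omega(\tau)}$. We show that $\Delta$ is the bias function of Algorithm 2 when no menus are skipped.

The function $y\mapsto\Delta(1/y)$ is analytic on the sphere outside $[1-\tau,1]$, and it is real on the rest of the real axis. It is bounded near $1$ and has at most an inverse square-root singularity at $1-\tau$.

At $y=1-x+i0$ with $0<x<\tau$, we have $v=-Y(x)-i0$. Hence $\arccos v=\pi+i\operatorname{arccosh}Y(x)$, and the square-root factor equals $i\sqrt{(1-\tau)x/(\tau-x)}$. Thus
$$\operatorname{Im}\Delta(1/y)=(1-x)\sqrt{\frac{x}{\tau-x}}\;w(x).$$
Cauchy's formula around the slit, with the value at $y=0$ subtracted, gives
$$\Delta(z)=1-\int_0^\tau\frac{x\,w(x)}{1-(1-x)z}\,\frac{dx}{\pi\sqrt{x(\tau-x)}}.$$
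An alternative in position $r$ wins with probability $x(1-x)^r$. The integral is therefore $\sum_ru(r)z^r$, as required.

The ratio of hyperbolic cosines in $w$ is at most $e^{\kappa(\pi/2-\beta)}$, so $w(x)^2\le T^{1-\omega(\tau)}/(1-\tau)$. Lemma 1, including the skipped menus, bounds the risk by
$$3\Bigl(4+\frac1{1-\tau}\Bigr)T^{-\omega(\tau)}\le\frac{15}{1-\tau}\,T^{-\omega(\tau)}.\qquad∎$$

## Appendix E: Proof of Lemma 6

Put $\gamma=1-\eta$ and $\mu=\log T/(2(1-\tau))$. Define
$$\Phi(\zeta)=\exp\Bigl(-\mu\,\frac{1+\gamma\zeta}{1-\gamma\zeta}\Bigr),\qquad \Lambda=1\Big/\Phi\Bigl(-\frac{\tau}{1-\tau}\Bigr).$$
Then $1\le\Lambda\le e^{\mu(1-2\gamma\tau)}$, so
$$\Lambda^2/T\le T^{-(1-2\eta)\tau/(1-\tau)}.$$

The function
$$\sum_{j\ge0}w_j\zeta^j=\frac{1-\Lambda\Phi(\zeta)}{\tau+(1-\tau)\zeta}$$
is analytic for $|\zeta|<1/\gamma$, where $|\Phi|\le1$. Near the boundary of this disc, its denominator has modulus at least $\eta/2$. Cauchy's estimate gives $|w_j|\le4\Lambda\gamma^j/\eta$.

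Display each alternative independently with probability $\tau$, and give the score $w_j$ to position $j<m$. Then $|Z_t|^2\le16\Lambda^2/\eta^3$.

An alternative in position $r$ is displayed in position $j$ with probability $\binom rj\tau^{j+1}(1-\tau)^{r-j}$. Summing against $z^r$ shows that the bias function is
$$\Delta(z)=\Lambda\Phi(\zeta)+\bigl(\tau+(1-\tau)\zeta\bigr)\sum_{j\ge m}w_j\zeta^j,\qquad\zeta=\frac{\tau z}{1-(1-\tau)z}.$$
We have
$$\frac{1+\zeta}{1-\zeta}=1-\tau+\tau\,\frac{1+z}{1-z}.$$
For $|z|<1$, the point $\zeta$ therefore lies in the disc $\{\operatorname{Re}\frac{1+\zeta}{1-\zeta}>1-\tau\}$, which is contained in the unit disc. This disc contains $0$, so it also contains $\gamma\zeta$. Hence $|\Phi(\zeta)|\le T^{-1/2}$.

Since $\gamma^m\le T^{-1/2}$, we obtain $|\Delta|\le5\eta^{-2}\Lambda T^{-1/2}$. Skipping oversized menus and applying Lemma 1 completes the proof. ∎

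## Appendix F: Proof of Lemma 7

In this appendix, constants may depend on $\eta$. A quantity is *negligible* if it is $O(T^{-a})$ for every $a$. By (6), every quantity of the form $(k/p)^Ce^{-ck}$ is negligible.

**Step 1: an analytic function that is small near a segment.** Use (4) and (11) with
$$\tau=(1+\eta)p,\qquad\kappa=\frac{(1+\eta)\log T}{\pi-24\sqrt\eta},$$
and put $B(z)=F(v(z))/\cosh(\kappa\pi/2)$. On the unit disc,
$$|B|\le1,\qquad B(0)\ge e^{-\kappa\beta},\qquad|(1-z)^2B'(z)|\le2\tau\kappa.\tag{12}$$
For the last bound, note that $|F'|\le\kappa\cosh(\kappa\pi/2)$ on the imaginary axis and that $F'\to0$ at infinity. The maximum principle extends this bound to the right half-plane.

Define
$$\Omega=\{1-y(1+\delta):\ \eta p\le y\le\tau,\ \delta\in\mathbb C,\ |\delta|\le8\eta\}.$$
Every $z\in\Omega$ has $|z|\le1-\eta p/2$. It also satisfies $|v(z)-Y(y)|\le32\eta Y(y)$, where $Y(y)\ge1$. Hence
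$$\cos(\operatorname{Re}\arccos v)=\frac{2\operatorname{Re}v}{|v+1|+|v-1|}\ge\frac{1-32\eta}{1+32\eta}.$$
This gives $\operatorname{Re}\arccos v\le2\sqrt{32\eta}\le12\sqrt\eta$, and therefore
$$|B|\le2T^{-(1+\eta)/2}\quad\text{on }\Omega.\tag{13}$$

**Step 2: the sequence $g$.** Put $\gamma=1-\eta p$ and $N=\lfloor(n-1)/2\rfloor$. Let $\tilde B$ be the Taylor polynomial of $B(\gamma z)$ of degree $N-2$, and define
$$f(z)=(1-z)^2\tilde B(z)=\sum_{r\le N}g(r)z^r.$$
Then $g$ is real and has zero sum. Also $g(0)=B(0)$, so (12) gives the claimed bound on $g(0)^2$.

The Taylor coefficients of $B$ have modulus at most one. Thus $|g(r)|\le5\gamma^r$, and $g$ differs negligibly in $\ell_1$ from the coefficient sequence of $(1-z)^2B(\gamma z)$. On the unit circle, the latter function has derivative at most $4+8\tau\kappa$, by (12) and $|1-z|\le2|1-\gamma z|$. Cauchy–Schwarz and Parseval's identity now give
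$$\|g\|_1\le C(1+\tau\kappa)=O(p\log T).$$

**Step 3: menus of a fixed size.** Let $s_0=\lceil\eta^2k\rceil$ and $G_s(\zeta)=\sum_jg_s(j)\zeta^j$. We claim that
$$|G_s(\zeta)|\le CT^{-(1+\eta)/2}\tag{14}$$
in each of two cases:

- (I) $s_0\le s\le k$ and $|\zeta|=\eta$;
- (II) $s=s_0$ and $|\zeta|=2$.

Put $x=(s-1)/(n-1)\le p$ and $\sigma^2=(n-1)x(1-x)$. Eventually $\eta^3k\le\sigma^2\le k$. By Stirling's formula,
$$b:=\Pr(\mathrm{Binomial}(n-1,x)=s-1)\ge c/\sigma.$$
Extracting a coefficient in the definition of $\Gamma_s$ gives the exact identity
$$G_s(\zeta)=\frac1{2\pi b}\int_{-\pi}^{\pi}\sum_rg(r)\,(1-x+x\zeta e^{i\varphi})^r\,(1-x+xe^{i\varphi})^{n-1-r}\,e^{-i(s-1)\varphi}\,d\varphi.\tag{15}$$
We use the bound $|1-x+xe^{i\varphi}|\le\exp(-2x(1-x)\varphi^2/\pi^2)$.

First consider $|\varphi|>\eta$. In case (II) we have $x\le2\eta^2p$, so in both cases $\gamma(1-x+x|\zeta|)\le1-\eta p/2$. Since $n-1-r\ge(n-1)/2$ and $|g(r)|\le5\gamma^r$, this part of (15) is at most $C\sigma p^{-1}e^{-c\sigma^2}$. It is negligible.

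For $|\varphi|\le\eta$, the sum in (15) equals $(1-x+xe^{i\varphi})^{n-1}f(z_\varphi)$, where
$$z_\varphi=1-\frac{x(1-\zeta)}{x+(1-x)e^{-i\varphi}}.$$
Consequently,
$$1-\gamma z_\varphi=\eta p+\gamma x(1-\zeta)(1+\delta'),\qquad|\delta'|\le2\eta.$$
It follows that $\gamma z_\varphi\in\Omega$: take $y=\eta p+\gamma x$ in case (I), and $y=\eta p$ in case (II).

Since $|\gamma z_\varphi|\le1-\eta p/2$, the truncation error in $\tilde B(z_\varphi)$ is negligible. By (13), $|f(z_\varphi)|\le CT^{-(1+\eta)/2}$. Finally,
$$\frac1b\int_{-\pi}^\pi|1-x+xe^{i\varphi}|^{n-1}\,d\varphi\le C.$$
This proves (14). Cauchy's estimate then yields
$$|g_s(j)|\le C\eta^{-j}\,T^{-(1+\eta)/2}\quad(s_0\le s\le k),\qquad |g_{s_0}(j)|\le C\,2^{-j}\,T^{-(1+\eta)/2}.\tag{16}$$

**Step 4: the information in one answer.** For $s\ge s_0$, (5) gives $1/\nu_s(j)\le C(j+2)^2/p$. For $s\le s_0$, Lemma 3 and (16) therefore give
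$$I_s\le\bar I_{s_0}\le CT^{-1-\eta}/p.$$

Now let $s_0<s\le k$. Then $m=o(s)$. By (16), the first $m$ positions contribute at most $Cm^3\eta^{-2m}T^{-1-\eta}/p$ to $I_s$.

Since $g$ is supported on $r\le(n-1)/2$, a union bound gives
$$\sum_{j\ge s-m}|g_s(j)|\le\|g\|_1\binom{s-1}{m-1}2^{-(s-m)}\le\|g\|_1\,e^{-ck}.$$
The contribution of the last $m$ positions is thus negligible.

The $g_s$-mass of the middle cell is minus the total mass of the other cells, and its $\nu_s$-mass is at least $\nu_s(m)$. Altogether,
$$I_s\le Cm^4\eta^{-2m}\,T^{-1-\eta}/p=T^{-1-\eta+o(1)},$$
because both $m$ and $1/p$ are $o(\log T)$. ∎
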